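\documentclass[oneside,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amssymb,mathrsfs,enumitem}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{question}[thm]{Question}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\setlist[enumerate,1]{label=\textup{(\roman*)}}
\newcommand{\HH}{\mathscr{H}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dom}{dom}

\begin{document}
\title[Optimal features via the reproducing property]{Optimal features for positive definite kernels via the reproducing property}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the formula of Jorgensen, Song and Tian for the norm of the optimal feature of a positive definite (p.d.) kernel $K=\sum\lambda_i e_i\otimes\overline{e_i}$. The proof evaluates the optimal feature at a point and applies Parseval's identity. It needs neither the spectral theorem nor a description of the reproducing kernel Hilbert space. The formula holds for every bounded sequence of weights $\lambda_i$. For unbounded weights we show that it can fail, and we determine exactly when it holds. We also correct the accompanying description of the optimal Mercer kernel, and carry the proof over to conditional mean embeddings (CME).
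\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

In kernel learning, regularized regression turns training data $\varphi$ into an \emph{optimal feature} $f$, an element of the reproducing kernel Hilbert space (RKHS) of a p.d. kernel $K$; see \cite{CS,MP,GLB}. Jorgensen, Song and Tian \cite{JST} compare kernels by the size of this feature. Their main result, Theorem 4.4, computes the norm of $f$ in an ambient Hilbert space from an expansion of $K$ in an orthonormal basis (ONB). It is accompanied by a formula for the RKHS norm (Theorem 3.4), by error bounds (Corollary 4.5), and by a regression formula for CMEs (Theorem 5.7). Our purpose is to obtain these from one short computation. All numbering in, and comments on, \cite{JST} refer to its arXiv version.

Two earlier approaches are available. The one in \cite{JST} uses the block matrix of the projection onto the graph of an operator $T$, the spectral theorem for $TT^*$, and a diagonal formula for $TT^*$ which is stated there without proof. The classical one, for Mercer kernels, first proves that $\{\sqrt{\lambda_i}\,e_i\}$ is an ONB of the RKHS and then works in these coordinates; see \cite{CS,SS,HZ}. By contrast, we compute with a single element of the RKHS, namely $f$, and we take coordinates only in $L^2$.

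The ingredients are old. Expressing $f$ through its residual is the dual form of ridge regression \cite{SGV}. The identification of $T^*$ with an integral operator is standard \cite{CDT}, as is the use of operator equations to characterize the minimizer \cite{Ku}. For finite samples the value of the minimum is in \cite{MP,ZK}. What we offer is a shorter route, compared with the earlier ones in Remark \ref{rem:compare}, together with the exact range of validity of the result.

Two points in \cite{JST} need correction. First, that paper gives two descriptions of its admissible kernels, in Definition 2.3 and in Lemma 2.6, and they are not equivalent. With the second, we prove Theorem 4.4 with no added hypothesis. With the first, which allows unbounded weights, the statement is false in general (Section \ref{sec:two}), and we prove it under a necessary and sufficient condition. Secondly, the last assertion of Theorem 3.4, on the optimal weights, is false. Section \ref{sec:opt} gives a counterexample and the correct solution.

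\section{Overview}\label{sec:over}

Throughout, $\mu$ is a $\sigma$-finite measure on $X$, and $\alpha>0$. Hilbert spaces are complex, and inner products are linear in the second variable. For a p.d. kernel $K$ on $X$, put $K_x=K(\cdot,x)$. These functions span a dense subspace of the RKHS $\HH_K$, and $h(x)=\ip{K_x}{h}_K$ for $h\in\HH_K$. We omit the subscript on the norm and inner product of $L^2(\mu)$.

Since an $L^2$-convergent sequence has an a.e. convergent subsequence, we have the following principle:
\begin{equation}\label{eq:P}
\text{if $h_n\to h$ pointwise and $h_n\to\psi$ in $L^2(\mu)$, then $h=\psi$ a.e.}
\end{equation}

\begin{defn}[{\cite[Definition 2.3]{JST}}]\label{def:adm}
We call $K$ \emph{admissible} if every $K_x$ is in $L^2(\mu)$, and the resulting map from $\operatorname{span}\{K_x\}\subset\HH_K$ to $L^2(\mu)$ is closable. Its closure is denoted by $T$.
\end{defn}

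By \eqref{eq:P}, $Th=h$ a.e. for all $h\in\dom T$. The \emph{ambient space} is $\HH_K\times L^2(\mu)$ with squared norm $\alpha\|h\|_K^2+\|\psi\|^2$, and we write $Wh=(h,Th)$. The \emph{optimal feature} for $\varphi\in L^2(\mu)$ is
\begin{equation}\label{eq:f}
f^{\varphi}=T^*(\alpha+TT^*)^{-1}\varphi .
\end{equation}

The kernels of interest have the form
\begin{equation}\label{eq:K}
K(x,y)=\sum_{i}\lambda_i\,e_i(x)\overline{e_i(y)},\qquad x,y\in X,
\end{equation}
where $\lambda_i>0$ and the functions $e_i$, $i\in\mathbb N$, form an ONB of $L^2(\mu)$. (The conjugate, omitted in \cite{JST}, is immaterial for real $e_i$.) For $\psi\in L^2(\mu)$ we write $\psi_i=\ip{e_i}{\psi}$.

\begin{question}
How are $\|Wf^\varphi\|$ and $\|f^\varphi\|_K$ obtained from the numbers $\lambda_i$ and $\varphi_i$? Which weights maximize $\|f^\varphi\|_K$?
\end{question}

The next lemma explains why \eqref{eq:f} makes sense. It is a standard form of von Neumann's argument \cite{vN}, included to keep the paper self-contained.

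\begin{lem}\label{lem:riesz}
Let $T:\HH_1\to\HH_2$ be a closed, densely defined operator between Hilbert spaces, and let $\varphi\in\HH_2$. There is exactly one pair $f\in\dom T$, $g\in\dom T^*$ with
\begin{equation}\label{eq:pair}
f=T^*g,\qquad \alpha g+Tf=\varphi .
\end{equation}
Thus $f=T^*(\alpha+TT^*)^{-1}\varphi$. This $f$ is the unique minimizer on $\dom T$ of $J(h)=\alpha\|h\|^2+\|Th-\varphi\|^2$, and
\begin{equation}\label{eq:energy}
\alpha\|f\|^2+\|Tf\|^2=\ip{Tf}{\varphi}=\|\varphi\|^2-J(f).
\end{equation}
\end{lem}

\begin{proof}
As $T$ is closed, $\dom T$ is complete for $[h,k]=\alpha\ip hk+\ip{Th}{Tk}$. By Riesz, there is exactly one $f\in\dom T$ with $[h,f]=\ip{Th}{\varphi}$ for all $h\in\dom T$. With $g=(\varphi-Tf)/\alpha$, this condition reads $\ip hf=\ip{Th}{g}$, that is, $f=T^*g$. Finally, $[f,f]=\ip{Tf}{\varphi}$ and $J(h)=[h-f,h-f]+\|\varphi\|^2-[f,f]$.
\end{proof}

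\section{Optimal features in the ambient space}\label{sec:main}

We now prove the main theorem. Formula \eqref{eq:W} below is the conclusion of \cite[Theorem 4.4]{JST}, and \eqref{eq:H} is the norm formula of \cite[Theorem 3.4]{JST}. Case (A) includes all Mercer kernels. Case (B) is needed only for unbounded weights.

\begin{thm}\label{thm:main}
Let $K$ be an admissible kernel of the form \eqref{eq:K}. Assume one of the following:
\begin{enumerate}[label=\textup{(\Alph*)}]
\item $\lambda_+:=\sup_i\lambda_i<\infty$;
\item each $e_i$ agrees a.e. with some $u_i\in\dom T$ which satisfies
\[
\int K(x,y)u_i(y)\,\mu(dy)=\lambda_iu_i(x),\qquad x\in X.
\]
\end{enumerate}
Then, for every $\varphi\in L^2(\mu)$,
\begin{align}
\|Wf^\varphi\|^2&=\sum_i\frac{\lambda_i}{\alpha+\lambda_i}\,|\varphi_i|^2,\label{eq:W}\\
\|f^\varphi\|_K^2&=\sum_i\frac{\lambda_i}{(\alpha+\lambda_i)^2}\,|\varphi_i|^2.\label{eq:H}
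\end{align}
Conversely, if \eqref{eq:W} holds for every $\varphi$, then \textup{(B)} holds.
\end{thm}

\begin{proof}
Let $f=f^\varphi$ and $g$ be as in \eqref{eq:pair}.

\emph{Case} (A). We have $\sum\lambda_i^2|e_i(x)|^2\le\lambda_+K(x,x)$, so by \eqref{eq:P} the expansion $K_x=\sum\lambda_i\overline{e_i(x)}\,e_i$ also holds in $L^2(\mu)$. The reproducing property and Parseval's identity give
\begin{equation}\label{eq:point}
f(x)=\ip{K_x}{T^*g}_K=\ip{K_x}{g}=\sum_i\lambda_ig_i\,e_i(x).
\end{equation}
The last series converges in $L^2(\mu)$ too, so by \eqref{eq:P},
\begin{equation}\label{eq:key}
(Tf)_i=\lambda_ig_i .
\end{equation}
Now $\alpha g+Tf=\varphi$ yields $g_i=\varphi_i/(\alpha+\lambda_i)$. Inserting these coefficients in
\[
\|Wf\|^2=\ip{Tf}{\varphi},\qquad \|f\|_K^2=\ip{f}{T^*g}_K=\ip{Tf}{g},
\]
we get \eqref{eq:W} and \eqref{eq:H}.

\emph{Case} (B). Only \eqref{eq:key} needs a new justification. The hypothesis says that $\ip{e_i}{Th}=\lambda_i\ip{u_i}{h}_K$ for $h=K_x$. By linearity and closure this holds for all $h\in\dom T$. Taking $h=f=T^*g$ gives $(Tf)_i=\lambda_i\ip{Tu_i}{g}=\lambda_ig_i$.

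\emph{Converse.} The left side of \eqref{eq:W} is $\ip{Tf^\varphi}{\varphi}$, and $f^\varphi$ is linear in $\varphi$. Polarization gives $(Tf^\varphi)_j=\lambda_j\varphi_j/(\alpha+\lambda_j)$ for all $\varphi$ and $j$. For $\varphi=(1+\alpha/\lambda_i)e_i$ we obtain $Tf=e_i$ and $g=e_i/\lambda_i$. The first two equalities in \eqref{eq:point} hold for any admissible kernel, and show that $\lambda_if(x)=\ip{K_x}{e_i}$. So (B) holds with $u_i=f$.
\end{proof}

\begin{rem}\label{rem:compare}
The argument dispenses with the projection matrix (4.2) and the spectral integrals in Lemmas 3.1 and 4.3 of \cite{JST}. It also proves, in \eqref{eq:point}, the diagonal action of $TT^*$ that is taken for granted there.

The classical proof is short once one knows that $\HH_K$ consists of the series $\sum a_ie_i$ with $\sum|a_i|^2/\lambda_i<\infty$, with that sum as squared norm. To know this, one constructs the weighted sequence space, shows that distinct sequences give distinct functions, checks that its reproducing kernel is $K$, and invokes uniqueness of the RKHS. Here \eqref{eq:point} replaces that structure theorem. In case (A) we do not even need to know that $e_i\in\HH_K$, or that $T$ is bounded.
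\end{rem}

The next corollary relates (A) to the hypotheses of \cite{JST}. Condition (ii) is the description of admissibility in \cite[Lemma 2.6]{JST}, and (iii) is boundedness in the sense of \cite[Definition 2.4]{JST}. The final statement contains \cite[(3.6)]{JST}.

\begin{cor}\label{cor:bdd}
For an admissible kernel of the form \eqref{eq:K}, the following are equivalent:
\begin{enumerate}
\item $\sup_i\lambda_i<\infty$;
\item $F_\psi:=\int K(\cdot,y)\psi(y)\,\mu(dy)\in\HH_K$ for every $\psi\in L^2(\mu)$;
\item $T$ is bounded.
\end{enumerate}
When they hold, $TT^*\psi=\sum\lambda_i\psi_ie_i$ for all $\psi\in L^2(\mu)$.
\end{cor}

\begin{proof}
We have $F_\psi(x)=\ip{TK_x}{\psi}$, and the $K_x$ span a core for $T$. Hence $F_\psi\in\HH_K$ if and only if $\psi\in\dom T^*$. So (ii) and (iii) are equivalent, by the closed graph theorem.

Assume (i). Given $\psi$, apply the proof above to $\varphi=\sum(\alpha+\lambda_i)\psi_ie_i$. It gives $g=\psi$, whence (ii), and \eqref{eq:key} is the formula for $TT^*\psi$.

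Assume (iii). For a finite sum $h=\sum_ka_kK_{x_k}$ we have
\[
\|h\|_K^2=\sum_j\lambda_j\Big|\sum_ka_k\overline{e_j(x_k)}\Big|^2 .
\]
Thus $h\mapsto\sqrt{\lambda_i}\sum_ka_k\overline{e_i(x_k)}$ is a well-defined functional of norm at most $1$. Testing on $K_x$ shows that its Riesz vector is $v=\sqrt{\lambda_i}\,e_i$. Therefore $\lambda_i=\|Tv\|^2\le\|T\|^2$.
\end{proof}

We also recover the bounds of \cite[Corollary 4.5]{JST}. The quantity called $err$ there corresponds to $J(f^\varphi)/\alpha$.

\begin{cor}
Assume \textup{(A)}, and let $\lambda_-=\inf_i\lambda_i$. Then
\begin{gather*}
\frac{\lambda_-}{\alpha+\lambda_-}\|\varphi\|^2\le\|Wf^\varphi\|^2\le\frac{\lambda_+}{\alpha+\lambda_+}\|\varphi\|^2,\\
\frac{\alpha}{\alpha+\lambda_+}\|\varphi\|^2\le\|Wf^\varphi-(0,\varphi)\|^2\le\frac{\alpha}{\alpha+\lambda_-}\|\varphi\|^2 .
\end{gather*}
In particular, the error tends to $0$ as $\lambda_-\to\infty$.
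\end{cor}

\begin{proof}
The first line follows from \eqref{eq:W}, because $t/(\alpha+t)$ increases with $t$. The middle term of the second line is $J(f^\varphi)$, so that line follows from \eqref{eq:energy}.
\end{proof}

\section{Optimization over Mercer kernels}\label{sec:opt}

We next fix the ONB and the data $\varphi\ne0$, and vary the weights. Put $c_i=|\varphi_i|^2$ and $p(t)=t/(\alpha+t)^2$. The proof of \eqref{eq:H} in case (A) allows zero weights. Maximizing $\|f^\varphi\|_K^2$ with total weight one therefore leads to the problem posed in \cite[(3.8)]{JST}:
\begin{equation}\label{eq:max}
\max_{\lambda\in\Delta}\sum_ic_i\,p(\lambda_i),\qquad
\Delta=\Big\{(\lambda_i)_{i\in\mathbb N}:\lambda_i\ge0,\ \sum\lambda_i=1\Big\}.
\end{equation}
We solve it by maximizing a Lagrangian term by term, a standard device in resource allocation \cite{Ev}. For $s>0$, let $t_i(s)=0$ if $c_i\le s\alpha^2$. Otherwise let $t_i(s)$ be the unique root in $(0,\alpha)$ of
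\[
c_i(\alpha-t)=s(\alpha+t)^3 .
\]
This cubic appears in \cite[Corollary 3.5]{JST}, in finite dimensions and without the threshold.

\begin{thm}\label{thm:opt}
Let $m\le\infty$ be the number of indices with $c_i>0$.
\begin{enumerate}
\item If $m\alpha\le1$, the solutions of \eqref{eq:max} are the $\lambda\in\Delta$ with $\lambda_i=\alpha$ whenever $c_i>0$.
\item If $m\alpha>1$, then $\sum t_i(s)=1$ for some $s>0$, and $(t_i(s))$ is the unique solution. Only finitely many of its terms are nonzero.
\end{enumerate}
\end{thm}

\begin{proof}
The derivative $p'(t)=(\alpha-t)/(\alpha+t)^3$ decreases strictly from $\alpha^{-2}$ to $0$ on $[0,\alpha]$, and is negative afterwards. So $\alpha$ is the only maximum point of $p$. This proves (i), since the remaining mass $1-m\alpha$ can be put on indices with $c_i=0$.

The same facts show that $t_i(s)$ is well defined and continuous in $s$, and that it is the only maximum point of $c_ip(t)-st$ on $[0,\infty)$. If $c_i>0$, then $t_i(s)\to\alpha$ as $s\downarrow0$. Since $c_i\to0$, only finitely many $t_i$ are nonzero on any half-line $[s_0,\infty)$ with $s_0>0$. Hence $\sum t_i(s)$ is continuous. It vanishes for large $s$ and, when $m\alpha>1$, exceeds $1$ for small $s$. Choose $s$ where it equals $1$. For $\lambda\in\Delta$, sum the inequalities
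\[
c_ip(\lambda_i)-s\lambda_i\le c_ip(t_i(s))-s\,t_i(s).
\]
The linear terms cancel, and equality holds only if $\lambda_i=t_i(s)$ for every $i$.
\end{proof}

\begin{example}
According to \cite[(3.9)]{JST}, a solution satisfies $p(\lambda_i)=\xi c_i$ for a constant $\xi$. Take $\alpha=1/4$ and $\varphi=e_1+2e_2$. By Theorem \ref{thm:opt}(i), the solutions are the $\lambda\in\Delta$ with $\lambda_1=\lambda_2=1/4$, and some of them have all weights positive. For each solution $p(\lambda_1)=p(\lambda_2)=1$, whereas $c_1=1$ and $c_2=4$. So no such $\xi$ exists. The Cauchy--Schwarz argument in \cite{JST} does not apply, because the $\ell^2$-norm of $(p(\lambda_i))$ is not constant on $\Delta$.
\end{example}

\section{The case of CME}

The proof of Theorem \ref{thm:main} also applies to vector-valued data. Let $Z,Y$ be random variables, let $\nu$ be the law of $Z$, and let $L$ be a p.d. kernel on the range of $Y$. The conditional mean embedding is $\pi(x)=\mathbb E[L(\cdot,Y)\mid Z=x]$, and we assume $\pi\in L^2(\nu;\HH_L)$. For its interpretation as a regression function, see \cite{GLB}.

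Let $S$ be a $\mathscr B(\HH_L)$-valued p.d. kernel on the range of $Z$. Its RKHS $\HH_S$ has the reproducing property $\ip{u}{F(x)}_L=\ip{S(\cdot,x)u}{F}_S$. We understand the compatibility of $S$ with $\nu$ in \cite[Theorem 5.7]{JST} as in Definition \ref{def:adm}: the functions $S(\cdot,x)u$ lie in $L^2(\nu;\HH_L)$, and the resulting map on their span has a closure $T_S$. That theorem is the first assertion below.

\begin{cor}
The unique minimizer of $\|T_SF-\pi\|^2+\alpha\|F\|_S^2$ is
\[
f=T_S^*(\alpha+T_ST_S^*)^{-1}\pi .
\]
Suppose also that $\{e_i\}$ is an ONB of $L^2(\nu;\HH_L)$, that $(\lambda_i)$ is positive and bounded, and that for all $x,y,u,v$,
\[
\ip{u}{S(x,y)v}_L=\sum_i\lambda_i\ip{u}{e_i(x)}_L\ip{e_i(y)}{v}_L .
\]
Then \eqref{eq:W} and \eqref{eq:H} hold with $S,\pi$ in place of $K,\varphi$.
\end{cor}

\begin{proof}
The first assertion is Lemma \ref{lem:riesz}. For the second, note that \eqref{eq:P} stays true for $\HH_L$-valued functions which converge weakly at each point. Since $\sum\lambda_i^2|\ip{e_i(x)}{u}_L|^2\le\lambda_+\ip{u}{S(x,x)u}_L$, we get $S(\cdot,x)u=\sum\lambda_i\ip{e_i(x)}{u}_L\,e_i$ in $L^2(\nu;\HH_L)$. So \eqref{eq:point} becomes
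\[
\ip{u}{f(x)}_L=\ip{S(\cdot,x)u}{g}_{L^2(\nu;\HH_L)}=\sum_i\lambda_ig_i\ip{u}{e_i(x)}_L .
\]
This gives \eqref{eq:key}, and the rest of the proof is unchanged.
\end{proof}

\section{A p.d. kernel with two expansions}\label{sec:two}

We close with two examples with unbounded weights, both on $X=\mathbb N$ with counting measure. The first falls under case (B). The second shows that Definition \ref{def:adm} and \eqref{eq:K} alone do not imply \eqref{eq:W}. It rests on the classical fact that an infinite symmetric matrix may represent more than one selfadjoint operator; see \cite{St}. For Mercer-type theorems for unbounded operators, see \cite{NR}.

\begin{example}
Let $K(m,n)=\lambda_n\delta_{mn}$, with arbitrary $\lambda_n>0$, and let $\{e_n\}$ be the standard basis of $\ell^2$. Closability holds because convergence in $\HH_K$ and convergence in $\ell^2$ both imply pointwise convergence. Condition (B) holds with $u_n=e_n=K_n/\lambda_n$.
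\end{example}

\begin{example}
By Gram--Schmidt, choose a real ONB $\{b_n\}$ of $L^2(0,\pi)$ consisting of functions in $C_c^\infty(0,\pi)$. Put $D=1-d^2/dt^2$ and
\[
K(m,n)=\int_0^\pi b_m\,Db_n\,dt .
\]
Let $\{v_k\}$ be either the normalized cosine basis $\{\cos kt\}_{k\ge0}$ or the normalized sine basis $\{\sin kt\}_{k\ge1}$ of $L^2(0,\pi)$. In both cases the sequences $e_k(n)=\int b_nv_k\,dt$ form an ONB of $\ell^2$. Integration by parts gives $\int v_k\,Db_n\,dt=(1+k^2)e_k(n)$, so by Parseval's identity
\[
K(m,n)=\sum_k(1+k^2)\,e_k(m)e_k(n).
\]
Thus $K$ is p.d. and has two expansions of the form \eqref{eq:K}. Each converges absolutely, and in $\ell^2$ in either variable. The kernel is admissible: $K_n$ is the coefficient sequence of $Db_n$, so it lies in $\ell^2$, and closability follows as in the previous example.

Let $\varphi$ be the unit vector $e_0$ of the cosine expansion. For that expansion, the right side of \eqref{eq:W} equals $1/(\alpha+1)$. In the sine expansion every weight is at least $2$, so the right side is at least $2/(\alpha+2)>1/(\alpha+1)$. But the left side depends only on $K$, $\mu$, $\alpha$ and $\varphi$. Hence \eqref{eq:W} fails for at least one of the two expansions.
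\end{example}

\end{document}
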